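# Asymptotically perfect coverings by equal-volume ellipsoids in high dimensions: a feature-weighted clustering perspective

Claude

*Autonomous unpublished manuscript*

**Abstract** Many clustering methods let each cluster learn its own feature weights or its own inner product induced norm, subject to a determinant constraint. Level sets of the resulting dissimilarities are ellipsoids of equal volume, so a volume count limits what these methods can achieve. In this article, we show that feature weights alone approach this limit in high dimensions. We prove that $\mathbb R^d$ can be covered by axis-parallel ellipsoids of equal volume with density $1+O((\log d)^{-\gamma_0})$, where $\gamma_0>0$ is an absolute constant. Coverings by congruent balls need density of order at least $d$. It follows that, for uniformly distributed data and sufficiently many clusters, feature-weighted hard clustering matches the volume bound up to a factor $1+o(1)$ in the number of clusters, as $d\to\infty$. This holds for every power loss and for the min–max loss. The results concern the existence of such clusterings, not their computation.

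**Keywords** Feature weighting · Inner product induced norm · Gustafson–Kessel clustering · Covering density · Quantization

## 1 Introduction

A partitional clustering summarizes data by a set of representatives, and its quality is measured by a dissimilarity between each point and its representative. In $k$-means, one norm serves all the clusters. In the method of Gustafson and Kessel (1978), every cluster has its own positive definite matrix, whose determinant is fixed to prevent it from shrinking to zero. When the matrices are diagonal, their entries are cluster-specific feature weights.

Saha and Das (2017) combine learned matrices, feature weights and a general loss function in one class of inner product induced norm (IPIN) based dissimilarities. Their analysis concerns the convergence of alternating optimization. A more basic question is how much this freedom can improve the *optimal* clustering.

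A gain is expected when the data consist of elongated groups. We study the opposite case, uniformly distributed data, where there is no local shape to learn. No clustering can then beat the ideal one, in which the cells are disjoint ellipsoids of equal volume. We call the resulting inequality the *volume bound*. For the min–max loss, a common norm misses this bound by a factor of order at least $d$ in the number of clusters (Coxeter et al. 1959). Since ellipsoids do not tile space, one might expect a substantial loss to remain when the norms are learned. We show that the loss vanishes as $d\to\infty$.

The contributions of the article are the following.

1. We prove that the least density $\vartheta_d$ of a covering of $\mathbb R^d$ by axis-parallel ellipsoids of equal volume satisfies
$$1\le \vartheta_d\le 1+O\big((\log d)^{-\gamma_0}\big)$$
(Theorem 2). An elementary argument gives $\vartheta_d<2.07$ in every dimension (Theorem 1).
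2. For uniform data and sufficiently many clusters, we obtain upper and lower bounds on the IPIN objective for all nondecreasing losses at once. For power losses, they agree up to a factor $1+o(1)$ in the number of clusters as $d\to\infty$ (Theorem 3). In this regime, full matrices have no asymptotic advantage over feature weights.
3. For continuous, compactly supported densities, we obtain an upper bound of Zador's type whose constant is, in the same sense, asymptotically that of the ball (Corollary 1).

Throughout, the number of clusters tends to infinity before $d$ does, and the ratio between feature weights is unrestricted.

Section 2 reviews earlier work, and Sect. 3 formulates the problem. Section 4 contains the proofs. Section 5 compares the results with existing schemes, and Sect. 6 concludes.

## 2 Background

### 2.1 Learned norms and feature weighting

Cluster-specific norms with a determinant constraint go back to Diday and Govaert (1977) and Gustafson and Kessel (1978). Huang et al. (2005) learn feature weights with a fixed sum. Saha and Das (2017) use matrices $\mathbf D_j\Sigma_j\mathbf D_j$, where $\mathbf D_j$ is a diagonal function of the weights and $\det\Sigma_j$ is fixed. We fix the determinant of the whole product, so that no gain can come from rescaling. This is their hard clustering problem with the $\mathbf D_j$ held fixed and a common normalization.

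### 2.2 Quantization and covering

For a common norm, the optimal error with many clusters is described by Zador's theorem (Zador 1982; Graf and Luschgy 2000). Its constant lies between the volume bound and a random-coding bound. Aydin and Iacobelli (2026) survey the problem of determining it.

Coverings of $\mathbb R^d$ by congruent balls have density at least $(e^{-3/2}+o(1))d$ (Coxeter et al. 1959), and density $O(d\log d)$ is achievable (Rogers 1957). The closest precedents for our work are the ellipsoid packings of Bezdek and Kuperberg (1991) and the coverings of Fejes Tóth and Kuperberg (1995). Both use suitably placed long bodies to improve on lattice arrangements.

Our Lemma 1 is a recursive form of the idea of filling tunnels with long ellipsoids. The proof also uses Abel inversion, the tensor power trick, the syndrome strategy from hat-guessing games (Lenstra and Seroussi 2002), and the nibble of Rödl (1985).

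### 2.3 Notations

We write $|S|$ for Lebesgue measure, $|x|$ for the Euclidean norm, and $\omega_d$ for the volume of the unit ball. A *box* is a product of bounded intervals. All sets and functions are Borel.

The proofs have one large integer parameter $J$, and we put $\theta=J^{-2}$. The symbol $\mathrm{poly}$ denotes a quantity bounded by an absolute power of $J$. Constants in $O(\cdot)$ are absolute.

## 3 Clustering with volume-normalized weighted dissimilarity measures

### 3.1 The dissimilarity measures

**Definition 1** A *$c$-configuration* consists of representatives $z_1,\dots,z_c\in\mathbb R^d$ and symmetric positive definite matrices $\mathbf M_1,\dots,\mathbf M_c$ of determinant one. It is *feature-weighted* if all the $\mathbf M_j$ are diagonal. For a distribution $\mathbb P$ and a nondecreasing $h:\mathbb R_+\to\mathbb R_+$, put
$$q(x)=\min_j\,(x-z_j)^T\mathbf M_j(x-z_j),\qquad f_h=\int h(q)\,d\mathbb P .$$

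The choice $h(t)=t$ gives the hard Gustafson–Kessel objective, and $h(t)=e^t$ gives the exponential IPIN objective. The min–max loss is the supremum of $q$ on the support of $\mathbb P$.

### 3.2 The covering problem

Let $\mathcal N(S)$ be the least number of axis-parallel ellipsoids of volume one that cover $S$. Diagonal maps of determinant one preserve this class of ellipsoids. Hence, for a box, $\mathcal N$ depends only on its volume $V$, and we write $\mathcal N(V)$. This function is nondecreasing and subadditive, so the following limit exists.

**Definition 2** $\vartheta_d=\lim_{V\to\infty}\mathcal N(V)/V$.

Clearly $\vartheta_d\ge1$. Periodic repetition gives coverings of $\mathbb R^d$ with density arbitrarily close to $\vartheta_d$. Approximation by finite unions of boxes shows that, for Jordan measurable $S$ of positive volume,
$$\limsup_{\tau\to\infty}\ \mathcal N(\tau S)/|\tau S|\le\vartheta_d. \tag{1}$$

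### 3.3 Tubes and levels

A *tube* in a box $X\subset\mathbb R^n$ is a subset whose indicator does not depend on one of the coordinates, called its direction. If a family of tubes covers a set $\Gamma$, its *excess* is $\int(\sum_T1_T-1_\Gamma)$.

To treat all radii of a ball at once, we add a parameter $z\in\mathbb R$ and define
$$\ell=|x|^2+z,\qquad Z_X=\int_Xe^{-|x|^2}dx,\qquad d\mu_X=Z_X^{-1}e^z\,dx\,dz .$$
We call $\ell$ the *level*. The sections of $\{\ell\le0\}$ are balls intersected with $X$. In the variables $(x,\ell)$,
$$\int F\,d\mu_X=\int_{\mathbb R}\mathbb E\,F(x,\ell)\,e^\ell\,d\ell, \tag{2}$$
where the $x_i$ are independent, with densities proportional to $e^{-x_i^2}$ on the sides of $X$. In particular, $\mu_X\{\ell\le0\}=1$. A tube in $X\times\mathbb R$ is a set whose indicator, as a function of $(x,z)$, does not depend on some $x_i$.

The *Gaussian mass* of $X$ is $\pi^{-n/2}Z_X$. For $X=[-\sqrt L,\sqrt L]^n$, it is at least $1-ne^{-L}$.

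## 4 Analysis of the optimal covering and clustering

### 4.1 From tubes to ellipsoids

**Lemma 1** *Let $X\subset\mathbb R^d$ be a box and $E$ an axis-parallel ellipsoid, not necessarily contained in $X$. Suppose that tubes of total volume at most $|X|-\sigma$, where $\sigma>0$, cover $X\setminus E$ up to a null set. Then $\vartheta_d\le|E|/\sigma$.*

*Proof* Merge tubes of the same direction to obtain $T_1,\dots,T_d$. Cut $X$ into $k^d$ congruent small boxes. Call a column of $k$ small boxes in direction $i$ *heavy* if $T_i$ fills at least $1/d$ of it. Every small box that misses $E$ lies in a heavy column.

As $k\to\infty$, the column averages of $1_{T_i}$ converge to $1_{T_i}$ in $L^1$. Hence the volume of the heavy columns in direction $i$ tends to $|T_i|$. The small boxes that meet $E$ lie in a dilate of $E$ whose ratio tends to one. It therefore suffices to treat an exact covering by finitely many columns $T$.

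Scale so that $|E|=1$, and stack $a^d$ copies of $X$ to form a large box. The copies of a column $T$ join into $a^{d-1}$ boxes of volume $a|T|$. Thus
$$\mathcal N(a^d|X|)\le a^d+\sum_Ta^{d-1}\mathcal N(a|T|).$$
Dividing by $a^d$ and letting $a\to\infty$ gives $\vartheta_d|X|\le1+\vartheta_d(|X|-\sigma)$. □

**Theorem 1** *For every $d\ge2$, $\vartheta_d\le\sqrt{\pi e/2}$.*

*Proof* Let $a=d^{-1/2}$, let $X=[-a,a]\times[-1,1]^{d-1}$, and let $E$ be the unit ball. It contains a cylinder of height $2a$ and radius $\sqrt{1-a^2}$, whose complement in $X$ is a tube. This cylinder has volume at least $2\omega_{d-1}/\sqrt{ed}$. Apply Lemma 1, using
$$\omega_d/\omega_{d-1}=\int_{-\pi/2}^{\pi/2}\cos^du\,du\le\sqrt{2\pi/d}.\qquad\square$$

To approach density one, we must cover the complement of a ball by tubes with almost no excess. We first write thin shells as signed sums of tubes, up to an exponentially small error. We then turn such a sum into a true covering, for one isolated piece of a shell. Finally, we trade the ball for a sparse collection of pieces, at a polynomial cost in volume.

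### 4.2 Thin shells as signed sums of tubes

Put $N_0=\lceil e^{J^7}\rceil$. The first lemma allows fractional coefficients.

**Lemma 2** *Let $L=J^6$, $n=\lfloor\theta e^L\rfloor$, $X'=[-\sqrt L,\sqrt L]^n$ and $A'=\{0\le\ell<\theta\}$. There are functions $f_1,\dots,f_n$ on $X'\times\mathbb R$, with values in $[-1,1]\cap N_0^{-1}\mathbb Z$, such that $f_i$ does not depend on $x_i$ and vanishes on $\{\ell<0\}$. With $R=1_{A'}-\sum_if_i$, they satisfy*
$$\int(|R|+R^2)\,d\mu_{X'}\le\theta/10,\qquad\int\sum_i|f_i|\,d\mu_{X'}=O(J^2).$$

*Proof* Let $\gamma=1/100$. Fix a smooth $\phi_0:\mathbb R\to[0,1]$, supported in $(0,1)$ and with integral at least $1-\gamma$. Put $\phi(u)=\phi_0(u/\theta)$ and $\varpi(u)=u^{-1/2}1_{(0,L]}(u)$, so that $\int\varpi=2\sqrt L$.

The convolution $\varpi*\varpi$ equals $\pi$ on $(0,L]$ and $2\arcsin(2L/u-1)$ on $[L,2L]$. Its distributional derivative is therefore $\pi(\delta_0-\nu)$, where $\nu$ is a probability density on $[L,2L]$. Normalized sums of independent samples from $\nu$ converge to a Gaussian in total variation (Prokhorov 1952). Hence, for some $k$,
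$$\|\nu^{*k}-\nu^{*k}*\varpi/(2\sqrt L)\|_1\le\gamma .$$
By scaling, $k$ is an absolute constant. Define
$$W=\frac1\pi(\phi'*\varpi)*\sum_{j=0}^{k-1}\nu^{*j}+\frac{\phi*\nu^{*k}}{2\sqrt L}.$$
The sum telescopes after convolution with $\varpi$, which gives
$$\|W*\varpi-\phi\|_1\le\gamma\theta,\qquad\|W*\varpi-\phi\|_\infty\le\gamma. \tag{3}$$
Since $\int\phi'=0$ and $\|\varpi(\cdot-a)-\varpi\|_1=4\sqrt a$ for $0\le a\le\theta$, we have $\|W\|_1=O(J^{-1})$. Also $\|W\|_\infty=O(J)$, and $W$ is supported in $[0,O(L)]$.

With $Z=\int_{-\sqrt L}^{\sqrt L}e^{-u^2}du$, set
$$f_i=\frac Zn\,e^{x_i^2-\ell}\,W(\ell-x_i^2),\qquad G=\sum_if_i .$$
Here $\ell-x_i^2$, as a function of $(x,z)$, does not depend on $x_i$. By (2), $e^\ell\,\mathbb EG=W*\varpi$ and $\int\sum|f_i|\,d\mu_{X'}=2\sqrt L\|W\|_1=O(J^2)$. By (3), the function $1_{A'}-\mathbb EG$ is bounded by $2$ and has $L^1(\mu_{X'})$ norm at most $(2\gamma+o(1))\theta$.

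It remains to bound the fluctuations. For $\tau\le L$, the terms of $e^\ell G$ with $x_i^2\le\tau$ have total variance at most
$$(Z/n)\,\|W\|_\infty^2\,2\sqrt L\,e^\tau\le\mathrm{poly}\cdot e^{\tau-L}.$$
Only terms with $x_i^2\le\ell$ are nonzero. Taking $\tau=\min(\ell,L)$ therefore gives $\int(G-\mathbb EG)^2d\mu_{X'}\le\mathrm{poly}\cdot e^{-L}$. Taking $\tau=L-J$, and bounding the remaining terms absolutely, gives
$$\int|G-\mathbb EG|\,d\mu_{X'}\le\mathrm{poly}\cdot e^{-J/2}+2\|W\|_1\int_{L-J}^L\varpi=O(J^{-3}).$$
Thus $\int(|R|+R^2)\,d\mu_{X'}\le(6\gamma+o(1))\theta$.

Finally, round each $f_i$ towards zero to a multiple of $1/N_0$. This changes $G$ by at most $n/N_0$ on a set of measure $e^{O(L)}$, which is negligible. □

The next lemma will remove the fractions. We write $\langle\cdot\rangle$ for the average over $\mathbb Z_{N_0}$.

**Lemma 3** *There is a centered cube $X''$ of side $2J^{25}$, dimension at most $e^{\mathrm{poly}}$ and Gaussian mass at least $1-\theta$, together with:*

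- *a map $\chi:X''\to\mathbb Z_{N_0}$ that is uniformly distributed under the law in (2);*
- *at most $e^{\mathrm{poly}}$ tubes $T\subset\{\ell\ge0\}$, with labels $v_T\in\mathbb Z_{N_0}$.*

*Put $A''=\{0\le\ell<\theta\}$. For every $\psi:\mathbb Z_{N_0}\to\mathbb Z$ with $\langle\psi\rangle=0$, the function $e_\psi=1_{A''}\psi(\chi)-\sum_T\psi(v_T)1_T$ satisfies*
$$\int|e_\psi|^{7/4}d\mu_{X''}\le J^{-7}\langle\psi^2\rangle .$$

*Proof* Let $L=J^{50}$ and $K=J^5$, and let $N$ be the largest multiple of $N_0$ with $2NK\le\theta e^L$. We work in $\mathbb Z_N$, extend $\psi$ periodically, and reduce modulo $N_0$ at the end. Take $X''=[-\sqrt L,\sqrt L]^{NK+1}$, with coordinates $x_0$ and $x_{v,k}$ for $v\in\mathbb Z_N$ and $1\le k\le K$.

Call $x_{v,k}$ *central* if $|x_{v,k}|\le J^{-4}$. Let $\chi_0(x_0)$ be a uniformly distributed element of $\mathbb Z_N$ determined by $x_0$, and put
$$\chi=\chi_0(x_0)+\sum_{x_{v,k}\text{ central}}v .$$
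Then $\chi$ is uniform and independent of the array $(x_{v,k})$. The tube $T_{v,k}$ has label $v$ and is defined by three conditions:

- $0\le\ell-x_{v,k}^2<\theta$;
- none of $x_{v,1},\dots,x_{v,k-1}$ is central;
- the sum defining $\chi$ is zero when the term for $(v,k)$ is omitted.

Split $\sum\psi(v)1_{T_{v,k}}$ according to whether $x_{v,k}$ is central. A central term requires $v=\chi$, with $k$ the first central index in that row. So the central part equals $1_{A''}\psi(\chi)$ unless row $\chi$ has no central entry, or $\ell\in[0,J^{-8}]\cup[\theta,\theta+J^{-8}]$. A row has no central entry with probability at most $e^{-J}$. The discrepancy therefore contributes $O(J^{-8})\langle\psi^2\rangle$ to the integral.

The noncentral part is $1_{\{\chi=0\}}S$, where $S=\sum_v\psi(v)Y_v$. Here $Y_v$ counts the indices $k$ such that $x_{v,1},\dots,x_{v,k}$ are all noncentral and $0\le\ell-x_{v,k}^2<\theta$. For fixed $\ell$, the $Y_v$ are independent, identically distributed and at most $K$. Hence $\mathbb ES=0$ and, for an absolute constant $C\ge1$,
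$$\mathbb ES^2\le V:=CK^2N\langle\psi^2\rangle e^{-\ell}(1+\ell)^{-1/2}.$$
Also, $S=0$ unless $0\le\ell\le L+1$.

Since $S$ is an integer, $\mathbb E|S|^{7/4}\le\min(V,V^{7/8})$. If $\psi\ne0$, then $\langle\psi^2\rangle\ge1/N_0$, so $V\ge e^{L-2J^7-\ell}$. By (2), the noncentral part contributes at most a constant times
$$K^2\langle\psi^2\rangle\int_0^{L+1}\frac{\min\big(1,e^{-(L-2J^7-\ell)/8}\big)}{\sqrt{1+\ell}}\,d\ell
=O\Big(\frac{K^2J^7}{\sqrt L}\Big)\langle\psi^2\rangle=O(J^{-8})\langle\psi^2\rangle.\qquad\square$$

**Lemma 4** *There is a box $P$, of dimension at most $e^{\mathrm{poly}}$ and Gaussian mass at least $1-2/J$, with a partition into at most $e^{\mathrm{poly}}$ cells $A$. The cells have real labels $a_A$ and integer-valued functions $e_A$ on $P$ such that:*

1. *$a_A\le|p|^2<a_A+2/J$ for $p\in A$;*
2. *$1_A-e_A$ is a sum of at most $B=e^{\mathrm{poly}}$ terms $\pm1_T$, where each $T$ is a tube lying in cells of label at least $a_A$;*
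3. *$\sum_Ae^{-a_A}\int_P|e_A|^{7/4}\le4^{-J}Z_P$.*

*Proof* For $a\in N_0^{-1}\mathbb Z$ and $v\in\{0,\dots,N_0-1\}$, put $[a]_v=\lfloor a+v/N_0\rfloor$. As a function of a uniform $v$, it has mean $a$ and variance at most $|a|$. At each point of $X'\times\mathbb R$, define
$$\psi(v)=1_{A'}-\sum_i[f_i]_{v+\xi_i}-[R]_v ,$$
where the shifts $\xi_i$ are taken modulo $N_0$. Then $\langle\psi\rangle=0$. Averaging over independent uniform shifts shows that, for some fixed choice,
$$\int\langle\psi^2\rangle\,d\mu_{X'}\le2\int\Big(\sum_i|f_i|+|R|\Big)d\mu_{X'}=O(J^2).$$

On $(X'\times\mathbb R)\times(X''\times\mathbb R)$, Lemma 3 gives
$$1_{A'}1_{A''}=\sum_i1_{A''}[f_i]_{\chi+\xi_i}+\sum_T\psi(v_T)1_T+\tilde e,\qquad\tilde e=e_\psi+1_{A''}[R]_\chi .$$
Each term of the two sums is integer-valued, bounded by $e^{\mathrm{poly}}$, independent of one coordinate, and zero unless both levels are nonnegative. Its level sets express it as a signed sum of tubes. Since $\langle[R]_v^2\rangle\le|R|+R^2$,
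$$\iint|\tilde e|^{7/4}d\mu_{X'}\,d\mu_{X''}\le O(J^{-5})+2(e^\theta-1)\theta/10\le\theta^2/4 .$$

Now fix the two parameters at $z'=-a'$ and $z''=-a''$, where $a'$ and $a''$ run through translates of $\theta\mathbb Z$. The nonempty sections of $A'\times A''$ partition $X'\times X''$. Give them the labels $a'+a''$. Averaging over the two translates, we may choose them so that
$$\sum_{a',a''}e^{-a'-a''}\int_{X'\times X''}|\tilde e|^{7/4}\le\tfrac14Z_{X'\times X''}.$$

Take $P=(X'\times X'')^J$. For a product cell $A=A_1\times\dots\times A_J$, add the labels and put $e_A=\tilde e_1\otimes\dots\otimes\tilde e_J$. Properties 1 and 3 follow at once. Property 2 follows from
$$1_A-e_A=\sum_j\tilde e_1\otimes\dots\otimes\tilde e_{j-1}\otimes(1_{A_j}-\tilde e_j)\otimes1_{A_{j+1}}\otimes\dots\otimes1_{A_J}.\qquad\square$$

### 4.3 From signed sums to coverings

The weight of a binary string is its number of ones. The string is even or odd according to its weight.

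**Lemma 5** *Let $r=2r'+1$. The cube graph $\{0,1\}^r$ has distinct even vertices $\mathrm{ev}(b)$ and odd vertices $\mathrm{od}(b)$, indexed by $b\in\{0,1\}^{r'}$, with the following properties. Their weights exceed that of $b$ by at most two, and $\mathrm{ev}(0)=0$. Deleting equally many vertices of the two kinds always leaves a graph with a perfect matching.*

*Proof* A Gray code is a Hamiltonian path in $\{0,1\}^{r'}$ from $0$ to a string $b^*$ of weight one. The product of two such paths is a square grid spanning $\{0,1\}^{2r'}$. Its first and last columns consist of the vertices $(b,0)$ and $(b,b^*)$.

Any $j$ vertices of the first column can be joined to any $j$ vertices of the last by disjoint paths. Indeed, a set of fewer than $j$ vertices misses some row through a source, some row through a sink, and some column. Menger's theorem therefore applies.

Every grid vertex has one even and one odd extension to $\{0,1\}^r$. Let $\mathrm{ev}(b)$ be the even extension of $(b,0)$, and $\mathrm{od}(b)$ the odd extension of $(b,b^*)$. Along each path, match the odd extension of a vertex with the even extension of the next. These have the same last bit, so they are adjacent. Off the paths, match the two extensions of each vertex. □

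We now fix
$$k_0=\lceil\log_2(2B+2)\rceil,\qquad r'=(Jk_0)^{20},\qquad r=2r'+1,\qquad Q=\lceil r^{2/3}\rceil .$$
All of these are $\mathrm{poly}$, and $Q\le(r'/k_0)^{3/4}$. Let $U=[-\sqrt{2\log r},\sqrt{2\log r}]^r$, and cut it into $Q^r$ congruent cubes $C$.

**Lemma 6** *Let $A$ be a cell of $P$, let $C$ be one of these cubes, and let $P'\subset P$ contain all cells of label at least $a_A$. Then $(P'\times U)\setminus(A\times C)$ can be covered by tubes of $P\times U$ with excess at most $Q^4|C|\int_P|e_A|^{7/4}$.*

*Proof* For $v\in\{0,1\}^r$, obtain $C^v\subset U$ from $C$ by replacing its $i$th side with the complement of that side whenever $v_i=1$. These sets partition $U$. If $v$ has weight $k$, then $|C^v|\le Q^k|C|$. If $v$ and $v'$ are adjacent, then $C^v\cup C^{v'}$ is a tube.

Order the nonzero strings $b\in\{0,1\}^{r'}$ by weight, and reserve the first $B+1$. Give each term $\pm1_T$ of Lemma 4 its own unreserved string $b$. Use the tube $T\times C^{\mathrm{od}(b)}$ for a positive term and $T\times C^{\mathrm{ev}(b)}$ for a negative term. The omitted set $A\times C$ occupies the vertex $\mathrm{ev}(0)$.

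Over a point $p\in P'$, the number of occupied even vertices minus the number of occupied odd vertices is $e_A(p)$. Put $j=|e_A(p)|\le B+1$. Mark the vertices of the deficient parity that correspond to the first $j$ reserved strings. By Lemma 5, the vertices that are neither occupied nor marked have a perfect matching. Use the tubes of this matching over $p$, and cover each marked vertex by one further edge.

Only these further edges create excess. Suppose $j\ge1$, and let $k\ge1$ be least with $\binom{r'}k\ge j$. Then $k\le k_0$ and
$$j\ge(r'/k_0)^{k-1}\ge Q^{4(k-1)/3}.$$
The marked vertices have weight at most $k+2$. So the excess over $p$ is at most $jQ^{k+3}|C|\le Q^4j^{7/4}|C|$. Integrating over $p$ completes the proof. □

### 4.4 Trading the ball for a sparse set

**Lemma 7** *Let $s\ge J$ be an integer. There is a box $Y=[-\sqrt J,\sqrt J]\times Y'$, of dimension at most $e^{21s^{14}}$ and Gaussian mass $1-O(1/J)$, with the following property. Write its points as $(x_0,t)$, and put $y=|t|^2+z$. For every $s'\in[s,2s]$, there are a random set $\Phi\subset\{y>s'\}$ and a random finite family of tubes in $Y\times\mathbb R$ such that:*

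1. *the tubes cover $\{\ell>0,\ y\le s'\}\cup\Phi$, up to a null set, with expected excess $O(1/J)$;*
2. *the expectation of $\mu_Y(\Phi)$ is $O(s^9)$;*
3. *each fixed point belongs to $\Phi$ with probability at most $e^{-s/2}$.*

*Proof* Put
$$\Delta=s^{-2},\quad\kappa=s^{-6},\quad\eta=s^{-12},\quad m=\lceil e^{20s^{14}}\rceil,\quad L=21s^{14},\quad Y'=[-\sqrt L,\sqrt L]^m .$$

*Discretization.* Let $k_i=\lfloor t_i^2/\eta\rfloor$ and $\mathbf k=(k_1,\dots,k_m)$. Choose an offset $o$ uniformly from $\eta\mathbb Z\cap[0,\Delta)$. For $v\in o+\eta\sum_ik_i+\Delta\mathbb Z$, the *vertex* $(\mathbf k,v)$ is the set of $(t,z)$ with indices $\mathbf k$ and $v\le y<v+\Delta$. We call $v$ its height. The vertices partition $Y'\times\mathbb R$. For $F\ge0$ not depending on $o$, formula (2) gives
$$\mathbb E_o\sum_{(\mathbf k,v)}F(\mathbf k,v)\,\mu_{Y'}(\mathbf k,v)\le2\eta\sum_{v\in\eta\mathbb Z}e^v\,\mathbb EF(\mathbf k,v). \tag{4}$$

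A *line* in direction $i$ consists of all vertices with given $(k_j)_{j\ne i}$ and given *base* $b=v-\eta k_i$. It lies in the tube defined by these indices and by $b-\eta\le y-t_i^2<b+\Delta$. Integrating in $z$ shows that this tube has $1+O(\eta/\Delta)$ times the measure of the line.

Form a random set $V$ by including each vertex of height $v\le s'$ independently, with probability $\rho(v)=\min(1,e^{-v})$.

Divide the range of $x_0$ into $J^2$ slices according to the value of $\sigma=\lceil Jx_0^2\rceil/J$. In a given slice, call a height *live* if $-\sigma-\Delta<v\le s'$, and *far* if $v>s'$. All lower vertices lie in $\{\ell\le0\}$. There are at most $4s^{13}$ live heights in $\eta\mathbb Z$. We select lines separately in each slice, using the same $o$ and $V$.

*Selection probabilities.* The numbers $\varpi_a=e^{\eta a}\Pr(k_1=a)$ are proportional to $\int_0^\eta e^{-u}(\eta a+u)^{-1/2}du$ for $\eta a<L$, and are zero afterwards. They are nonincreasing, with $\varpi_0\ge\sqrt\eta$ and $\sum_a\varpi_a\le2\sqrt L$.

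Define $W$ on $\eta\mathbb Z$ by setting $W(v)=0$ for $v\le-\sigma-\Delta$ and solving
$$\sum_{a\ge0}\varpi_aW(v-\eta a)=(1-2\kappa)\min(e^v,1)\qquad(v>-\sigma-\Delta). \tag{5}$$
Subtracting consecutive equations gives $\varpi_0W(v)\ge\sum_{a\ge1}(\varpi_{a-1}-\varpi_a)W(v-\eta a)$. Hence $W\ge0$ by induction, and then $W\le1/\varpi_0$. Summing (5) over $v\le s'+1$, and using $\sum_{\eta a<1}\varpi_a\ge1/2$, gives $\eta\sum_{b\le s'}W(b)\le8s$.

Put
$$w(b)=\frac{e^{-b}W(b)}m\,1_{\{b\le s'\}},\qquad\Lambda(\mathbf k,v)=\sum_{i=1}^mw(v-\eta k_i).$$
Then $w\le e^{-19s^{14}}$. We have $\mathbb E\Lambda=(1-2\kappa)\rho(v)$ at live heights and $\mathbb E\Lambda\le e^{-v}$ at far heights. Moreover,
$$\eta\sum_ve^v\,\mathbb E\Lambda(\mathbf k,v)\le8s\cdot2\sqrt L=O(s^8). \tag{6}$$

Call $\mathbf k$ *good* if $|\Lambda(\mathbf k,v)-\mathbb E\Lambda|\le\kappa\rho(v)$ for every live $v\in\eta\mathbb Z$. Since $\operatorname{Var}\Lambda\le(\max w)\,\mathbb E\Lambda$, Chebyshev's inequality shows that $\mathbf k$ is good with probability at least $1-\kappa$.

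*Selection.* Condition on $o$. Initially, the live vertices of $V$ are *free*. For $i=1,\dots,m$, consider every line in direction $i$ with live base $b$. Let $\Pi$ be the probability that all its live vertices are free before step $i$. If they are all free and $\Pi\ge w(b)$, select the line with probability $w(b)/\Pi$, using a fresh coin. Its vertices then cease to be free.

Thus each line is selected with probability either $w(b)$ or $0$, and selected lines share no live vertex. Before step $i$, the process acts separately on each hyperplane $\{k_i=a\}$. The states of different hyperplanes are therefore independent.

Consider a line in direction $i$ through a vertex with good $\mathbf k$. All its vertices have the same $k_1,\dots,k_{i-1}$. Its live vertex of height $v$ is thus free before step $i$ with probability at least
$$\rho(v)-\sum_{j<i}w(v-\eta k_j)\ge\kappa\rho(v)\ge e^{-3s}.$$
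By independence, $\Pi\ge e^{-12s^{14}}\ge w(b)$, so the line is selected with probability exactly $w(b)$. Consequently, a live vertex with good $\mathbf k$ is left free with probability $\rho(v)-\Lambda\le3\kappa\rho(v)$. By (4), the vertices left free have expected measure $O(\kappa s)$.

*Far vertices.* In each slice, let $\Phi$ consist of the far vertices that lie on a selected line and satisfy $\Lambda\le e^{-s/2}$. Property 3 is immediate. Property 2 follows from (4) and (6), since integration over $x_0$ contributes a factor of at most $2\sqrt J$.

Two lines through a far vertex, in directions $j<i$, are selected independently. The first selection is determined within the hyperplane $\{k_i=\text{const}\}$ of that vertex. The second uses only its own coin and the other hyperplanes.

Let $n$ be the number of selected lines through a far vertex. If $\Lambda\le e^{-s/2}$, the expectation of $n-1_\Phi$ is at most that of $\binom n2$, hence at most $\Lambda^2$. Otherwise it is at most $\Lambda\le e^{s/2}\Lambda^2$. At far heights,
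$$\mathbb E\Lambda^2\le(\mathbb E\Lambda+\max w)\,\mathbb E\Lambda\le2e^{-s}\,\mathbb E\Lambda .$$
By (4) and (6), the expected excess on far vertices is $O(s^8e^{-s/2})$ for each $x_0$.

*The covering.* In each slice, use the tubes of the selected lines. Add one tube in direction $x_0$. Its base consists of $\{y\le s'\}\setminus\bigcup V$ and all vertices left free in at least one slice. These tubes cover the required set. The set $\{y\le s'\}\setminus\bigcup V$ lies in $\{y>0\}$ and meets no selected line. The expected excess therefore has only the following sources.

| Source | Expected excess |
|---|---|
| Vertices left free in some slice | $O(J^{5/2}\kappa s)$ |
| Live vertices within $\{\ell\le0\}$, where $\ell>-1/J-\Delta$ | $O(1/J)$ |
| Parts of $V$ with $y>s'$ | $O(\sqrt J\,\Delta)$ |
| Enlarging lines to tubes | $O(\sqrt J\,s^8\eta/\Delta)$ |
| Far vertices | $O(\sqrt J\,s^8e^{-s/2})$ |

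Each entry is $O(1/J)$. □

### 4.5 The main results

**Theorem 2** *There are absolute constants $C_0,\gamma_0>0$ such that, for all $d\ge2$,*
$$1\le\vartheta_d\le1+C_0(\log d)^{-\gamma_0}.$$

*Proof* Take $P$ and $U$ as above. For a cube $C\subset U$, let $b_C$ be the mean of $|u|^2$ over $C$. Under the uniform law on $C$, $|u|^2$ is a sum of $r$ independent terms, each with range at most $8(\log r)/Q$. The squares of these ranges sum to at most $J^{-6}$. Chebyshev's inequality, Jensen's inequality and Hoeffding's lemma give
$$|\{u\in C:|u|^2>b_C+1/J\}|\le J^{-4}|C|,\qquad e^{-J^{-6}}Z_U\le\sum_C|C|e^{-b_C}\le Z_U. \tag{7}$$

Call $\alpha=A\times C$ an *atom*, and put
$$\ell_\alpha=a_A+b_C+3/J,\qquad\beta_\alpha=\frac{|\alpha|e^{-\ell_\alpha}}{Z_PZ_U}.$$
By Lemma 4 and (7), $1-O(1/J)\le\sum_\alpha\beta_\alpha\le1$. The number $M$ of atoms is at most $e^{\mathrm{poly}}$. Hence we can choose an integer $s=\mathrm{poly}$ with
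$$s\ge\max(J,\ 4\log M,\ 2r\log r+1).$$
Let $Y$ be the box of Lemma 7, and let $X=P\times U\times Y$.

*Near the ball.* Apply Lemma 7 independently for each atom, with $z+\ell_\alpha$ in place of $z$ and with $s'=s+b_C+3/J$. Multiply the resulting tubes by $\alpha$. This shift and product multiply measures by $\beta_\alpha$. Write $\Phi_\alpha$ for the shifted sparse set, and put
$$H=\bigcup_\alpha\ \alpha\times\{x_0^2+|t|^2+z+\ell_\alpha\le0\},\qquad\mu_X(H)=\sum_\alpha\beta_\alpha .$$
These tubes cover the part of $\{a_A+|t|^2+z\le s\}$ outside $H$, together with all the sets $\alpha\times\Phi_\alpha$. Their expected excess is $O(1/J)$.

*Away from the ball.* For $\xi=(x_0,t,z)$, let $P_\xi$ be the union of the cells with $a_A+|t|^2+z>s$. It remains to cover $P_\xi\times U$ over each $\xi$. If $\xi$ lies in no $\Phi_\alpha$, use this set itself, which is a tube.

Otherwise, take the first atom $\alpha=A\times C$ with $\xi\in\Phi_\alpha$. Then $P_\xi$ contains every cell of label at least $a_A$, and $\alpha$ is already covered. Apply Lemma 6 to $(P_\xi\times U)\setminus\alpha$. Only finitely many cases occur as $\xi$ varies, so this defines finitely many tubes in $X\times\mathbb R$.

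By Lemmas 4 and 7 and by (7), the expected excess from Lemma 6 is at most
$$O(s^9)\sum_{A,C}\frac{e^{-\ell_\alpha}}{Z_PZ_U}\,Q^4|C|\int_P|e_A|^{7/4}=O(s^9Q^44^{-J}).$$
Any further atom with $\xi\in\Phi_\alpha$ is covered an extra time. By independence and property 3 of Lemma 7, this costs $O(s^9Me^{-s/2})$ in expectation. Both bounds are $O(1/J)$. We may therefore fix an outcome in which the complement of $H$ is covered with excess $O(1/J)$.

*Passing to a ball.* A point of $H$ has $\ell\le0$ unless $|u|^2>b_C+1/J$. Cover the exceptional points by the tube in direction $x_0$ defined by this inequality and by $|t|^2+z+\ell_\alpha\le0$. By (7), its measure is at most $2\sqrt J\,J^{-4}$. Our tubes now cover $\{\ell>0\}$ up to a null set, and
$$\int\Big(1-\sum_T1_T\Big)d\mu_X\ge\mu_X(H)-O(1/J)\ge1-O(1/J), \tag{8}$$
where the integral converges absolutely.

The dimension of $X$ is at most $\exp(J^{C_1})$ for an absolute constant $C_1$. To reach any larger dimension $d$, append coordinates $x'$ ranging over a box of Gaussian mass at least $1-1/J$, and replace $z$ by $z+|x'|^2$. This preserves (8) and the covering property. The resulting box satisfies $Z_X\ge(1-O(1/J))\pi^{d/2}$.

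Let $E_z=\{x\in\mathbb R^d:|x|^2\le-z\}$, and let $T_z$ be the section of $T$ at $z$. Since $\int|E_z|e^zdz=\pi^{d/2}$, inequality (8) gives
$$\int\Big(|X|-\sum_T|T_z|\Big)e^z\,dz\ge(1-O(1/J))\int|E_z|e^z\,dz .$$
For almost every $z$, the sections cover $X\setminus E_z$ up to a null set. In particular, the left integrand is nonpositive for almost every $z\ge0$. Hence there is a $z<0$ for which the sections cover $X\setminus E_z$ and
$$|X|-\sum_T|T_z|\ge(1-O(1/J))|E_z| .$$
Lemma 1 gives $\vartheta_d\le1+O(1/J)$. Take $J=\lfloor(\log d)^{1/C_1}\rfloor$, and use Theorem 1 for bounded $d$. □

We now return to the clustering objective. For a set $S$ and a real number $c>0$, put
$$h_c(v)=h\Big(\big(v|S|/(c\,\omega_d)\big)^{2/d}\Big).$$
The integral $\int_0^1h_c$ is the mean of $h(|x|^2)$ over a ball of volume $|S|/c$. This is the volume bound.

**Theorem 3** *Let $\mathbb P$ be uniform on a Jordan measurable set $S\subset\mathbb R^d$ of positive volume.*

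1. *Every $c$-configuration satisfies $f_h\ge\int_0^1h_c(v)\,dv$ for every nondecreasing $h$.*
2. *Let $\varepsilon>\vartheta_d-1$. For all sufficiently large $c$, there is a feature-weighted $c$-configuration such that, simultaneously for all nondecreasing $h$,*
$$f_h\le\int_\varepsilon^{1+\varepsilon}h_c(v)\,dv,\qquad\sup_Sq\le\Big(\frac{(1+\varepsilon)|S|}{c\,\omega_d}\Big)^{2/d}.$$
3. *For every power loss $h(t)=t^\beta$ with $\beta>0$, this configuration satisfies $f_h\le\int_0^1h_{c/\lambda}(v)\,dv$, where $\lambda=(1+\varepsilon)(1+1/\varepsilon)^\varepsilon$.*

*By Theorem 2, one may take $\varepsilon\to0$, and hence $\lambda\to1$, as $d\to\infty$.*

*Proof* Put $V=c\,\omega_d\,q^{d/2}/|S|$. For a single cluster, the corresponding quantity lies in an interval $I\subset\mathbb R_+$ on a set of volume $|I||S|/c$. Hence $\mathbb P(V\in I)\le|I|$. In particular, $\mathbb P(V>v)\ge1-v$. Since $h(q)=h_c(V)$, this proves the first claim.

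By (1), for large $c$ the set $S$ is covered by $c$ axis-parallel ellipsoids of volume $(1+\varepsilon)|S|/c$. For the associated configuration, $V\le1+\varepsilon$ on $S$. Therefore $\mathbb P(V>v)\le1+\varepsilon-v$ for $v\le1+\varepsilon$. This proves the second claim.

For the third, put $a=2\beta/d$ and $x=\varepsilon/(1+\varepsilon)$. Using $1-x^a\le a\log(1/x)$, we obtain
$$(1+\varepsilon)^{1+a}-\varepsilon^{1+a}=(1+\varepsilon)^a\big[1+\varepsilon(1-x^a)\big]\le\lambda^a.\qquad\square$$

**Corollary 1** *Let $\mathbb P$ have a continuous, compactly supported density $\varphi$. Let $h(t)=t^\beta$ and $a=2\beta/d$, and let $\lambda$ be as in Theorem 3. Taking the infimum over feature-weighted $c$-configurations,*
$$\limsup_{c\to\infty}\ c^a\inf f_h\le\frac{(\lambda/\omega_d)^a}{1+a}\Big(\int\varphi^{1/(1+a)}\Big)^{1+a}.$$

*Proof* Dominate $\varphi$ by a step function with positive values $\varphi_i$ on finitely many disjoint boxes $S_i$. Allot clusters to $S_i$ in proportion to $|S_i|\varphi_i^{1/(1+a)}$, and apply Theorem 3 in each box. Summing gives the stated bound for the step function. Now let the step function decrease to $\varphi$. □

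## 5 Relationship with the existing clustering and covering schemes

### 5.1 Relation with common-norm clustering

Let $S$ be a box, and suppose that all the $\mathbf M_j$ are equal. If $\sup_Sq\le R^2$, periodic repetition covers $\mathbb R^d$ by translates of one ellipsoid. The bound of Coxeter et al. (1959) then gives
$$c\ge(e^{-3/2}+o(1))\,d\,\frac{|S|}{\omega_dR^d}.$$
By Theorem 3, feature weighting needs only $(1+o(1))|S|/(\omega_dR^d)$ clusters for sufficiently small $R$. It thus saves a factor of order at least $d$, although the data have no local structure.

For the squared error, Zador's random-coding bound corresponds to $\lambda=\Gamma(2+2/d)^{d/2}$, which tends to about $1.526$. Theorem 3 replaces this limit by $1$. We do not prove a corresponding lower bound for common-norm clustering under this loss.

### 5.2 Relation with Gustafson–Kessel clustering

The lower bound in Theorem 3 allows arbitrary matrices of determinant one, while the upper bound uses only diagonal ones. For uniform data, a power loss and large $c$, feature weights with $c$ clusters are therefore at least as good as full matrices with at most $c/\lambda$ clusters. In this regime, the off-diagonal parameters can save only a vanishing fraction of the clusters as $d\to\infty$.

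### 5.3 Relation with classical coverings

The equal-volume requirement is what makes Theorem 2 nontrivial. If volumes may vary, Vitali's covering theorem gives density arbitrarily close to one with balls in any dimension. Our ellipsoids have equal volume but need not be congruent, so the problem differs from that of Fejes Tóth and Kuperberg (1995). We know of no earlier bound tending to one for equal-volume ellipsoids.

## 6 Conclusion

We have shown that axis-parallel ellipsoids of equal volume cover high-dimensional space with asymptotically no overlap. For uniform data and many clusters, cluster-specific feature weights therefore remove the loss caused by the failure of balls to tile, in the limit of large dimension.

Several questions remain open here. Is $\vartheta_d>1$ in every fixed dimension $d\ge2$, and what is its true rate of convergence? Can equal-volume ellipsoids also *pack* with density tending to one? How much of the gain survives a bound on the ratio of the feature weights, and how much can alternating optimization find?
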